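\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}

\usepackage{theorem}
\theoremstyle{plain} \theorembodyfont{\upshape}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{myassumption}{Assumption}
\newtheorem{myremark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\def\qed{\hfill $\Box$}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\xeq}{\overline{\mathbf{x}}}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for Networked SIS Epidemics under a Capacity-Preserving State Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper revisits the state feedback controller of Wang, Gracy, Uribe, Ishii and Johansson for continuous-time susceptible-infected-susceptible (SIS) epidemics on a strongly connected network. Their main theorem concerns initial states in which the infection level of each agent $i$ is at most $1/c_i$. It says that these bounds persist, that the disease vanishes at or below the epidemic threshold, and that above the threshold every non-zero trajectory tends to an endemic equilibrium, provided all $c_i\ge 2$. We give a short proof that works for all $c_i>1$. Both convergence statements rest on one comparison lemma, proved by examining the first time at which two curves touch. Comparing a trajectory with its own time shifts produces the endemic equilibrium, and the same lemma gives its uniqueness, its stability and exponential convergence to it. The only outside tools are the Perron--Frobenius theorem and existence and uniqueness for differential equations. A two-agent example illustrates the estimates.
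\end{abstract}

\end{frontmatter}

\section{Introduction}

The study of epidemics over networks of sub-populations goes back at least to \citet{ly1976}. For the susceptible-infected-susceptible (SIS) model on a strongly connected network, they showed that one eigenvalue decides the outcome. Either all trajectories tend to the disease-free equilibrium (DFE), or all non-zero trajectories tend to a single endemic equilibrium. This paper is about proving such a dichotomy for an SIS model under feedback.

Stability of the uncontrolled model has been approached in several ways. Lyapunov arguments appear in \citep{ly1976,fall2007,khanafer2016,liu2019}. The endemic equilibrium is constructed by a monotone iteration in \citep{mei2017}, and its uniqueness is derived from the Poincar\'e--Hopf theorem in \citep{ye2022}. The shortest route we know of uses monotone systems with concave or sublinear vector fields \citep{hirsch1984,smith1986,zhao1996}; see \citep{doshi2022} for an application of monotone systems to nonlinear infection rates. These approaches typically spend separate arguments on existence, uniqueness and attractivity.

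Feedback through the healing rates is studied in \citep{liu2019,ye2022}, and decentralized feedback against two competing viruses in \citep{gracy2026}. A different aim is to keep each sub-population within the capacity of its healthcare system by reducing contacts. This is pursued in discrete time in \citep{wang2021}. In continuous time, \citet{wang2022} multiply the infection rate of agent $i$ by $1-c_ix_i$, where $x_i$ is its infection level and $1/c_i<1$ is its capacity. Their Theorem~1 asserts that the capacities are respected and that the dichotomy survives, with the restriction $c_i\ge2$ in the endemic case. The proofs are omitted there. The authors attribute the restriction to their Lyapunov candidate and leave the range $1<c_i<2$ open.

The work closest to ours in method concerns contraction of flows in Thompson's metric \citep{nussbaum1994,gaubert2014}. In particular, \citet[Proposition~3.4]{gaubert2014} bound one trajectory of an order-preserving flow by a time-dependent multiple of another. We use an elementary variant of this idea. It applies to differential inequalities, and its multiplier may start from zero. These two features let one lemma carry the whole convergence analysis.

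\emph{Contributions:}
We give a short and complete proof of \citep[Theorem~1]{wang2022} and of the three propositions that it summarizes. For a strongly connected network, positive infection rates, non-negative healing rates, any $c_i>1$, and initial states within the capacities, we prove the following.
\begin{enumerate}[label=(\roman*)]
\item No capacity is ever exceeded; see Proposition~\ref{prop:inv}.
\item At or below the epidemic threshold, the DFE is stable and attracts every trajectory; see Proposition~\ref{prop:dfe}.
\item Above the threshold, exactly one endemic equilibrium lies within the capacities. It is stable and attracts every non-zero trajectory exponentially fast; see Proposition~\ref{prop:end}.
\end{enumerate}
The proof needs no fixed point theorem, no Lyapunov or LaSalle theorem, and no result on monotone systems. Remarks~\ref{rem:compare} and~\ref{rem:credit} compare it with the earlier arguments.

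Section~\ref{sec:2} sets up the model and the problem. Section~\ref{sec:3} contains the results with their proofs. An example is worked out in Section~\ref{sec:4}, and Section~\ref{sec:5} concludes.

\emph{Notation:}
We put $\mathbb{R}_+=[0,\infty)$ and $[n]=\{1,\dots,n\}$. Vector inequalities hold entry by entry, so $\mathbf a>\mathbf b$ means that $a_i>b_i$ for all $i$. The $i$th entry of $\mathbf a$ is also written $[\mathbf a]_i$, and $\|\mathbf a\|=\max_i|a_i|$. The spectral abscissa $s(N)$ of a square matrix $N$ is the maximum of the real parts of its eigenvalues.

\section{Problem Formulation}
\label{sec:2}

\subsection{Open-loop networked SIS model}

There are $n$ agents, each standing for a sub-population. The weight $a_{ij}\ge0$ measures the exposure of agent $i$ to agent $j$. With infection rate $\beta_i$ and healing rate $\gamma_i$, the infected fraction $x_i$ obeys
\begin{equation}\label{eq:open}
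\dot x_i=\beta_i(1-x_i)\textstyle\sum_{j=1}^n a_{ij}x_j-\gamma_ix_i .
\end{equation}
Write $A=[a_{ij}]$, $B=\diag(\beta_i)$, $\Gamma=\diag(\gamma_i)$ and $M=BA$. Our three assumptions are those of \citet{wang2022}.

\begin{myassumption}\label{as:rates}
All $\beta_i$ are positive and all $\gamma_i$ are non-negative.
\end{myassumption}

\begin{myassumption}\label{as:irr}
The network is strongly connected, that is, $A$ is irreducible.
\end{myassumption}

For $n=1$, irreducibility is understood to mean $a_{11}>0$. Thus every row of $M$ has a positive entry, and $M\bz>\bzero$ whenever $\bz>\bzero$.

\subsection{SIS model with local control inputs}

Fix numbers $c_i>1$. The controller of \citet{wang2022} adds the input
\begin{equation}\label{eq:u}
u_i=-\beta_ic_ix_i(1-x_i)\textstyle\sum_{j=1}^n a_{ij}x_j
\end{equation}
to the right-hand side of \eqref{eq:open}. With $g_i(p):=(1-c_ip)(1-p)$, the controlled system reads
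\begin{equation}\label{eq:closed}
\dot x_i=F_i(\bx):=g_i(x_i)[M\bx]_i-\gamma_ix_i,\qquad i\in[n].
\end{equation}

\begin{myassumption}\label{as:init}
The initial state $\bx(0)$ belongs to the box $K:=\prod_{i=1}^n[0,1/c_i]$.
\end{myassumption}

Accordingly, stability is always meant relative to $K$, and an endemic equilibrium is a non-zero equilibrium in $K$.

\begin{problem}\label{q1}
Under Assumptions~\ref{as:rates}--\ref{as:init}, show that the solution of System~\eqref{eq:closed} remains in $K$, and determine its limit as $t\to\infty$.
\end{problem}

Besides existence and uniqueness for differential equations with a Lipschitz right-hand side, we use one known result. It is the Perron--Frobenius theorem \citep[Theorem~8.4.4]{horn2013}, applied after adding a multiple of the identity.

\begin{proposition}\label{prop:pf}
If $N$ is an irreducible real matrix with non-negative off-diagonal entries, then $N\bv=s(N)\bv$ for some $\bv>\bzero$.
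\end{proposition}

\section{Main results}
\label{sec:3}

This section solves Problem~\ref{q1}. We need three facts about the polynomial $g_i$: $g_i(0)=1$, $g_i(1/c_i)=0$, and, for $0\le p<q\le1/c_i$,
\begin{align}
g_i(p)-g_i(q)&=\big(1+c_i-c_i(p+q)\big)(q-p)\nonumber\\
&>(c_i-1)(q-p).\label{eq:slope}
\end{align}
In particular, $0\le g_i\le1$ on $[0,1/c_i]$. We begin with the capacity bound.

\begin{proposition}\label{prop:inv}
Under Assumptions~\ref{as:rates} and~\ref{as:init}, the solution of System~\eqref{eq:closed} exists and lies in $K$ for all $t\ge0$. If Assumption~\ref{as:irr} also holds and $\bx(0)\ne\bzero$, then $\bx(t)>\bzero$ for all $t>0$.
\end{proposition}

\emph{Proof.}
Let $\pi$ be the nearest-point projection onto $K$. The globally Lipschitz equation $\dot\bx=F(\pi(\bx))$ has a solution on $\mathbb{R}_+$ starting at $\bx(0)$. Along it, $\dot x_i\ge0$ whenever $x_i\le0$, and $\dot x_i\le0$ whenever $x_i\ge1/c_i$. So it never leaves $K$, and is therefore the solution of \eqref{eq:closed}.

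Suppose that $x_i(t)=0$ for some $t>0$. This is a minimum of $x_i$, so $0=\dot x_i(t)=[M\bx(t)]_i$. Hence $x_j(t)=0$ whenever $a_{ij}>0$. Irreducibility gives $\bx(t)=\bzero$, and uniqueness of solutions gives $\bx(0)=\bzero$. \qed

Call a differentiable curve $\bx:\mathbb{R}_+\to K$ a \emph{subsolution} if $\dot\bx\le F(\bx)$, and a \emph{supersolution} if $\dot\bx\ge F(\bx)$. A solution is both. For $\bz>\bzero$, put
\[
\kappa(\bz):=\min_{i\in[n]}\,(c_i-1)[M\bz]_i>0 .
\]
Everything else will follow from the next lemma.

\begin{lemma}\label{lem}
Under Assumptions~\ref{as:rates} and~\ref{as:irr}, let $\bx$ be a subsolution, and let $\by$ be a supersolution with $\by(t)>\bzero$ for all $t\ge0$.
\begin{enumerate}[label=(\alph*)]
\item If $0<\theta<1$ and $\theta\bx(0)<\by(0)$, then $\theta\bx(t)<\by(t)$ for all $t\ge0$.
\item If $\by(t)\ge\bz>\bzero$ for all $t\ge0$, then $x_i(t)-y_i(t)\le e^{-\kappa(\bz)t}$ for all $i\in[n]$ and $t\ge0$.
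\end{enumerate}
\end{lemma}

\emph{Proof.}
In (a), let $\kappa=0$ and regard $\theta$ as a constant function. In (b), let $\kappa=\kappa(\bz)$ and $\theta(t)=1-e^{-\kappa t}$. In both cases $0\le\theta<1$, $\dot\theta=\kappa(1-\theta)$, and $\theta\bx<\by$ at time $0$. Since $x_i\le1$, both claims follow if this inequality persists.

Suppose it does not, and consider the first time at which it fails. At that time $\theta\bx\le\by$, and for some $i$,
\begin{equation}\label{eq:touch}
\theta x_i=y_i,\qquad \dot y_i-\theta\dot x_i\le\dot\theta x_i .
\end{equation}
As $y_i>0$, we have $x_i-y_i=(1-\theta)x_i>0$. The healing terms cancel in $F_i(\by)-\theta F_i(\bx)$, so
\begin{align*}
\dot y_i-\theta\dot x_i
&\ge g_i(y_i)[M\by]_i-g_i(x_i)[M(\theta\bx)]_i\\
&\ge\big(g_i(y_i)-g_i(x_i)\big)[M\by]_i\\
&>\kappa(x_i-y_i)=\dot\theta x_i .
\end{align*}
The second line uses $\theta\bx\le\by$ and $g_i(x_i)\ge0$. The third uses \eqref{eq:slope}, $[M\by]_i>0$ and $(c_i-1)[M\by]_i\ge\kappa$. This contradicts \eqref{eq:touch}. \qed

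The threshold enters only through a choice of constant curves. Write $s:=s(BA-\Gamma)$. Proposition~\ref{prop:pf} supplies $\bv>\bzero$ with $(M-\Gamma)\bv=s\bv$, and then
\[
F_i(\varepsilon\bv)=\varepsilon\Big(sv_i-\big(1-g_i(\varepsilon v_i)\big)[M\bv]_i\Big).
\]
For small $\varepsilon>0$ we have $\varepsilon\bv\in K$. The factor $1-g_i(\varepsilon v_i)$ is then non-negative, and it tends to $0$ with $\varepsilon$. Hence, for all sufficiently small $\varepsilon>0$, the constant curve
\begin{equation}\label{eq:barrier}
\varepsilon\bv\ \text{ is a }
\begin{cases}
\text{supersolution}&\text{if } s\le0,\\
\text{subsolution}&\text{if } s>0.
\end{cases}
\end{equation}
We treat the two cases in turn.

\begin{proposition}\label{prop:dfe}
Let Assumptions~\ref{as:rates}--\ref{as:init} hold and let $s(BA-\Gamma)\le0$. Then the DFE of System~\eqref{eq:closed} is stable and attracts every solution in $K$.
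\end{proposition}

\emph{Proof.}
Let $\bx$ be a solution, and apply Lemma~\ref{lem} with $\by\equiv\varepsilon\bv$. Part (b) gives $\limsup_{t\to\infty}x_i(t)\le\varepsilon v_i$ for every small $\varepsilon>0$, so $\bx(t)\to\bzero$. Part (a) with $\theta=1/2$ shows that $\bx(0)<2\varepsilon\bv$ implies $\bx(t)<2\varepsilon\bv$ for all $t\ge0$. This proves stability. \qed

The critical value $s=0$ thus needs no special treatment. Above the threshold we compare solutions with each other, so the equilibrium need not be known in advance.

\begin{proposition}\label{prop:end}
Let Assumptions~\ref{as:rates}--\ref{as:init} hold and let $s(BA-\Gamma)>0$. Then System~\eqref{eq:closed} has exactly one endemic equilibrium $\xeq$ in $K$. It is stable, and $\xeq>\bzero$. Every non-zero solution in $K$ converges to $\xeq$ exponentially fast, with constants that may depend on the solution.
\end{proposition}

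\emph{Proof.}
Let $\bx$ and $\by$ be non-zero solutions. By Proposition~\ref{prop:inv}, after shifting time by one unit we may assume that both are positive on $\mathbb{R}_+$. By \eqref{eq:barrier}, we can choose $\varepsilon>0$ so that $2\varepsilon\bv$ is a subsolution, $\varepsilon\bv<\bx(0)$ and $\varepsilon\bv<\by(0)$. Lemma~\ref{lem}(a) with $\theta=1/2$ keeps both solutions above $\varepsilon\bv$. Lemma~\ref{lem}(b), applied in both directions, then gives
\begin{equation}\label{eq:merge}
\|\bx(t)-\by(t)\|\le e^{-\kappa(\varepsilon\bv)t},\qquad t\ge0 .
\end{equation}

For every $h\ge0$, the shift $\bx(\cdot+h)$ is also a solution above $\varepsilon\bv$. So \eqref{eq:merge} holds with $\bx(t+h)$ in place of $\by(t)$. By Cauchy's criterion, $\bx(t)$ has a limit $\xeq\ge\varepsilon\bv$ in $K$, and letting $h\to\infty$ yields
\begin{equation}\label{eq:rate}
\|\bx(t)-\xeq\|\le e^{-\kappa(\varepsilon\bv)t}.
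\end{equation}
Since $\bx$ is bounded and $\dot\bx(t)\to F(\xeq)$, we have $F(\xeq)=\bzero$. By \eqref{eq:merge}, every non-zero solution has this same limit. In particular, there is no other endemic equilibrium.

Finally, for $0<\theta<1$, Lemma~\ref{lem}(a) applied in both directions shows that $\{\bz\in K:\theta\xeq<\bz<\xeq/\theta\}$ is positively invariant. These neighborhoods of $\xeq$ in $K$ shrink to $\xeq$ as $\theta\to1$, so $\xeq$ is stable. \qed

Collecting the three propositions gives the main result.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:rates}--\ref{as:init} hold, and let $c_i>1$ for all $i\in[n]$. Under the feedback \eqref{eq:u}, the infection levels satisfy $0\le x_i(t)\le1/c_i$ for all $i\in[n]$ and $t\ge0$. If $s(BA-\Gamma)\le0$, then $\bx(t)\to\bzero$. If $s(BA-\Gamma)>0$ and $\bx(0)\ne\bzero$, then $\bx(t)\to\xeq$, where $\xeq>\bzero$ is the only endemic equilibrium in $K$. In both cases the limit is asymptotically stable relative to $K$.
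\end{theorem}

\emph{Proof.}
Combine Propositions~\ref{prop:inv}--\ref{prop:end}. \qed

Theorem~\ref{thm} contains \citep[Theorem~1]{wang2022} and also covers the range $1<c_i<2$. The condition $\bx(0)\ne\bzero$ is necessary because the DFE is an equilibrium; in that paper it appears in the discussion preceding the theorem. The equation $F_i(\xeq)=0$ also shows that $[\xeq]_i<1/c_i$ if $\gamma_i>0$, and $[\xeq]_i=1/c_i$ if $\gamma_i=0$.

\begin{myremark}\label{rem:compare}
System~\eqref{eq:closed} is cooperative and sublinear on $K$. Convergence for all $c_i>1$ is therefore what the theory in \citep{hirsch1984,smith1986,zhao1996} leads one to expect, and our main point is the economy of the proof. Written out, the monotone argument also starts from Proposition~\ref{prop:inv} and \eqref{eq:barrier}. It then needs the M\"uller--Kamke comparison theorem, monotone convergence of the orbits issued from constant sub- and supersolutions, a uniqueness proof for positive equilibria, their exclusion when $s\le0$, and a squeezing step. Here the comparison and uniqueness arguments merge into the three-line computation of Lemma~\ref{lem}. The auxiliary monotone orbits and the separate study of equilibria disappear, and a rate comes with the proof. Zero healing rates cause no extra work either, although for $n\ge2$ they place $\xeq$ on a face of $K$ where the Jacobian is reducible.
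\end{myremark}

\begin{myremark}\label{rem:credit}
The individual devices are classical. First-contact arguments underlie the comparison theorem, and small multiples of the Perron vector are standard barriers; see \citep{smith1995}. Touching one equilibrium with a multiple of another is the uniqueness argument of \citet{kras1964}. It is used for the SIS model in \citep{mei2017}, which also contains a positivity argument like that of Proposition~\ref{prop:inv}. Obtaining an equilibrium from the mutual convergence of trajectories is familiar from contraction analysis \citep{lohmiller1998}, and multipliers that tend exponentially to one are common in barriers for reaction--diffusion equations.

The estimate of \citet[Proposition~3.4]{gaubert2014} holds for general cones and is proved through a flow-invariance theorem. It concerns domains closed under scaling towards the origin, where the uniform rate for System~\eqref{eq:closed} is zero. Their convergence result, Theorem~3.7, takes the equilibrium as given. In Lemma~\ref{lem}(b), a lower bound on the supersolution alone gives a positive rate.
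\end{myremark}

\section{Numerical Example}
\label{sec:4}

We illustrate the results on a network small enough for exact calculation. Let $n=2$, $a_{12}=a_{21}=1$, $a_{11}=a_{22}=0$ and $\beta_1=\beta_2=1$. Take $c_1=c_2=4/3$, so that $1<c_i<2$.

First let $\gamma_1=\gamma_2=1$. Then $s(BA-\Gamma)=0$, and the disease dies out by Proposition~\ref{prop:dfe}. On the diagonal $x_1=x_2=p$, the dynamics reduce to $\dot p=-p^2(7-4p)/3$. Non-zero solutions in $K$ on this line decay like $3/(7t)$, so no exponential rate can be added to that proposition.

Next let $\gamma_1=0$ and $\gamma_2=3/2$. Then $s(BA-\Gamma)=1/2$, $\bv=(2,1)^T$ and $\xeq=(3/4,1/4)^T$. For $\varepsilon=1/20$ we have $F_1(2\varepsilon\bv)>0$ and $F_2(2\varepsilon\bv)=0.78\cdot0.2-0.15>0$. By \eqref{eq:rate}, every solution in $K$ with $\bx(0)>(0.1,0.05)^T$ satisfies
\[
\|\bx(t)-\xeq\|\le e^{-t/60},\qquad t\ge0 .
\]
Restarting Lemma~\ref{lem}(b) at a late time, with $\bz$ slightly below $\xeq$, gives every asymptotic rate less than $\kappa(\xeq)=1/12$. This matches the linearization at $\xeq$, whose eigenvalues are $-1/12$ and $-11/4$.

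\section{Conclusion}
\label{sec:5}

We proved the main theorem of \citet{wang2022} under its standing assumptions and for all $c_i>1$. Once the invariance of the capacity box and the positivity of solutions are noted, one comparison lemma yields extinction, as well as the existence, uniqueness and stability of the endemic equilibrium. The proof of the lemma looks at a single time instant, so it may also be useful for time-varying graphs. There one would need a substitute for the constant barriers given by the Perron vector.

\end{document}
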